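# SHARP SMOOTHNESS THRESHOLDS FOR PARETO MINIMALITY ALONG SINGLE DIRECTIONS AND SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chelmuş and Durea state that local directional Pareto minimality can be checked one direction at a time. This is false as it stands, and we determine how much of it smoothness can recover. Let $\mathbb R^m$ be ordered by a closed convex pointed solid cone, let $m\le n$, $1\le k<n$ and $d=n-\max\{k,m-1\}$, and consider maps $f:\mathbb R^n\to\mathbb R^m$ of Hölder smoothness $\alpha\ge1$. If $\alpha\ge d$, the values at the points that are locally minimal on every $k$-dimensional affine subspace form a null set of Hausdorff dimension at most $m-1+d/\alpha$, and this bound is attained. If $\alpha<d$, some map takes every value in $\mathbb R^m$ at a point that is a strict local minimum on every semialgebraic set of dimension at most $k$, without being a local weak minimum. For scalar objectives, minimality along lines is guaranteed to imply local minimality after almost every linear perturbation exactly when $\alpha\ge2$.

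2020 *Mathematics Subject Classification.* 90C29, 90C46, 58K05, 28A78.

*Key words and phrases.* Directional Pareto minimality, cone enlargements, Morse–Sard theorem, linear perturbations.

## 1. Introduction and notation

Directional Pareto minimality, introduced in [6], compares a point only with its neighbors along a set $L$ of directions. In [5], Chelmuş and Durea also describe the order by a set $M$ of directions. Their Proposition 2.8 (iii) asserts that the local minima of an objective $F$ on a set $A$ satisfy

$$\operatorname{Min}(F,A;L,M)=\bigcap_{l\in L}\operatorname{Min}(F,A;\{l\},M),\tag{1.1}$$

together with two companion identities in which $M$, or both $L$ and $M$, are split into single directions. For a pointed ordering cone these identities are true of global minima. For local minima the neighborhood may depend on the direction, and Peano's example [10] refutes (1.1). The penalization results and optimality conditions of [5] do not use the false inclusion. Still, one would like to know how large the error in (1.1) can be, and whether tests richer than rays make it smaller.

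We study two ways of repairing (1.1) for unconstrained objectives $f:\mathbb R^n\to\mathbb R^m$ of Hölder smoothness $\alpha\ge1$. Here $n\ge2$, $m\le n$, the ordering cone is closed, convex, pointed and solid, and $L$ is the whole sphere.

The first repair discards a null set of values. When minimality is tested on all $k$-dimensional affine subspaces, $1\le k<n$, we prove that this works for every $f$ exactly when

$$\alpha\ge n-\max\{k,m-1\}.$$

We also find the largest possible dimension of the discarded set. The second repair, for scalar objectives, discards a null set of linear perturbations, and it works for every $f$ exactly when $\alpha\ge2$. In both cases our counterexamples also pass the test on every semialgebraic set of the same dimension, so replacing lines by algebraic curves gains nothing. This contrasts with cubic polynomials, for which a descent parabola always detects nonminimality [1].

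The closest earlier result is the sharp Morse–Sard theorem of Bates [2] and Moreira [12]. The points under study are critical, so that theorem gives our upper estimates with $n-m+1$ in place of $n-\max\{k,m-1\}$. We improve it for $k\ge m$ and show that no further improvement is possible for any $k<n$. Images of critical sets of prescribed dimension are estimated in [14] and [9]. In the scalar case, away from the endpoint, such estimates could replace part of our argument once Proposition 2.7 is available. Our first construction follows Whitney's idea [18] of a function that is flat on a fractal set. The new ingredient is a self-affine set whose digits form a Reed–Solomon code [15], which turns critical points into strict minima on all test sets. We know of no earlier result giving either threshold for minima along lines or subspaces.

Section 2 contains the concepts, explains the choice of $L$, and relates minimality along subspaces to the cone enlargements of [5]. Section 3 treats sets of values and Section 4 treats linear perturbations. Some comments close the paper.

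Throughout, $X=\mathbb R^n$ and $Y=\mathbb R^m$ are Euclidean spaces with unit spheres $S_X,S_Y$, where $n\ge2$ and $1\le m\le n$. We fix $M\subset S_Y$ such that $K:=\operatorname{cone}M$ is closed, convex, pointed and solid. For $m=1$ we take $K=[0,\infty)$. The enlargement of $L\subset S_X$ is

$$L_\varepsilon:=\{u\in S_X\mid \operatorname{dist}(u,L)\le\varepsilon\}.$$

"Null" refers to Lebesgue measure, and $\dim_H$ is Hausdorff dimension. The letters $c,C$ denote positive constants that may change from line to line.

For $\alpha=r+\theta$, with $r\ge0$ an integer and $0<\theta\le1$, the class $\operatorname{Lip}^\alpha$ consists of the $C^r$ maps whose derivatives of order $r$ are locally $\theta$-Hölder. Thus $\operatorname{Lip}^1$ means locally Lipschitz, and $\operatorname{Lip}^2=C^{1,1}_{\rm loc}$.

## 2. Concepts of minimality along directions and subspaces

Let $f:X\to Y$ and $\bar x\in S\subset X$. We call $\bar x$ a local *weak*, *Pareto* or *strict* minimum on $S$ if, for all $x\in S\setminus\{\bar x\}$ near $\bar x$, the vector $f(x)-f(\bar x)$ lies outside $-\operatorname{int}K$, $-K\setminus\{0\}$ or $-K$, respectively. For $S=X$, the first two notions define the sets $\operatorname{WMin}f$ and $\operatorname{Min}f$.

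Following [5], $\operatorname{Min}(f;L,M)$ is the set of points $\bar x$ that are local Pareto minima on $\bar x+\operatorname{cone}L$. The same notation is used with $M$ replaced by one of its elements, and $K$ by the corresponding ray.

**Definition 2.1.** Let $1\le k<n$. We write $\bar x\in\operatorname{WMin}_kf$ (respectively, $\bar x\in\operatorname{Min}_kf$) if $\bar x$ is a local weak (respectively, Pareto) minimum on every $k$-dimensional affine subspace containing it. We write $\bar x\in\operatorname{AMin}_kf$ if $\bar x$ is a local strict minimum on every semialgebraic set of dimension at most $k$ containing it.

These sets decrease as $k$ grows, and

$$\operatorname{AMin}_kf\subset\operatorname{Min}_kf\subset\operatorname{WMin}_kf .$$

For $A=X$ and $L=S_X$, identity (1.1) reads $\operatorname{Min}f=\operatorname{Min}_1f$.

**Example 2.2.** Peano's function $(x_2-x_1^2)(x_2-2x_1^2)$ is nonnegative near the origin on each line through it, and negative between the two parabolas. Hence (1.1) fails.

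The companion identities are quickly settled as far as null sets of values are concerned.

**Example 2.3.** Let $n=m=2$ and $K=\mathbb R^2_+$.

(i) The map $f(x)=(x_1+(x_2+x_1^2)^2,\ x_2+x_1^2)$ is a diffeomorphism, so $\operatorname{WMin}f=\emptyset$. The components of $s\mapsto f(x+sl)-f(x)$ have degrees $(4,2)$ or $(2,1)$. This curve therefore meets any line for only finitely many $s$, and

$$\bigcap_{l\in S_X,\ \mu\in M}\operatorname{Min}(f;\{l\},\{\mu\})=X.$$

(ii) For $f(x)=(-\|x\|^2,-\|x\|^4)$, the origin lies in $\bigcap_{\mu\in M}\operatorname{Min}(f;S_X,\{\mu\})$ but not in $\operatorname{WMin}f$. However, $f(\operatorname{Min}(f;S_X,\{\mu\}))$ is null for every continuous $f$, in all dimensions. Indeed, it is covered by the Borel sets $f(D)\setminus(f(D)+(0,\infty)\mu)$, where $D$ runs over the closed rational balls. Each of these meets every line parallel to $\mu$ at most once.

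The optimality conditions in [5] assume that $\operatorname{cone}L$ is convex. If this cone is a ray or a line, (1.1) is trivially true. The next result explains why, among the other convex cones, we concentrate on $X$.

**Proposition 2.4.** *Let $n\ge3$ and $m=1$. Suppose that $\operatorname{cone}L$ is closed, convex, different from $X$ and not contained in a line. Then some polynomial $f$ takes every real value on*

$$\bigcap_{l\in L}\operatorname{Min}(f;\{l\},M)\setminus\operatorname{Min}(f;L,M).$$

*Proof.* Put $\Gamma=\operatorname{cone}L$. In suitable linear coordinates we find $f=x_n+P(x_1,x_2)$ for which the displayed set contains $0$. It then contains the whole $x_n$-axis.

Suppose first that a nonzero linear functional, nonnegative on $\Gamma$, vanishes at two independent vectors of $\Gamma$. Choose coordinates in which the functional is $x_n$ and the vectors are $e_1,e_2$, and let $P$ be Peano's function.

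Otherwise, $\Gamma$ is solid and is not a half-space. The largest ball in $\Gamma$ with a given interior center then touches the boundary at a nonzero point. After scaling and rotating, this point is $e_1$ and $\Gamma\subset\{x_n\ge0\}$. In the present case $\Gamma\cap\{x_n=0\}\subset\mathbb Re_1$, so $f=x_n-x_1x_2$ is nonnegative near $0$ on each ray of $\Gamma$. For some $\kappa>0$, the ball contains $u_s=e_1+se_2+\kappa s^2e_n$ for all small $s>0$, and $f(2\kappa s u_s)=-2\kappa^2s^3<0$. □

Since $K$ is solid and has a compact base, a linear change of coordinates lets us write $Y=\mathbb R^{m-1}\times\mathbb R$ so that, for some $\Lambda\ge1$,

$$\{(\zeta,t)\mid t>\Lambda\|\zeta\|\}\subset\operatorname{int}K,\qquad K\subset\{(\zeta,t)\mid t\ge\|\zeta\|\}.\tag{2.1}$$

We put $e=(0,1)$ and write $f=(g,\varphi)$ accordingly. For $m=1$, the component $g$ is zero.

**Remark 2.5.** If $x,x'$ are both weakly minimal on the same ball, then $|\varphi(x)-\varphi(x')|\le\Lambda\|g(x)-g(x')\|$. Using rational balls, we see that $f(\operatorname{WMin}f)$ lies on countably many Lipschitz graphs over $\mathbb R^{m-1}$. Thus $\dim_Hf(\operatorname{WMin}f)\le m-1$ for every map $f$.

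Both of our main constructions use the following criterion. Its principle is familiar from logarithmic limit sets [3].

**Lemma 2.6.** *Let $q>1$ and let $b_1,\dots,b_n>0$ be linearly independent over $\mathbb Q$. Suppose that every sequence of nonzero vectors $\xi^\nu\to0$ with $f(\bar x+\xi^\nu)-f(\bar x)\in-K$ has a subsequence along which*

$$|\xi_i^\nu|=q^{-(b_i+o(1))j_\nu}\qquad(i\in I)$$

*for some $j_\nu\to\infty$ and some set $I$ of $k+1$ indices. Then $\bar x\in\operatorname{AMin}_kf$.*

*Proof.* Otherwise, such a subsequence lies in a semialgebraic set of dimension at most $k$. The projection of this set to $\mathbb R^I$ has dimension at most $k$, so a nonzero polynomial vanishes on it [4, Section 2.8]. Along the subsequence, a nonzero term of this polynomial with multi-index $\kappa$ has modulus $q^{-(\langle\kappa,b\rangle+o(1))j_\nu}$. The numbers $\langle\kappa,b\rangle$ are distinct. Hence one term eventually dominates the sum of the others, a contradiction. □

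Proposition 2.13 of [5] allows one to enlarge the set of directions at an approximate minimum. At a point of $\operatorname{WMin}_kf$, the directions of a suitable subspace can be enlarged with no approximation. Similar category arguments are used for linearly continuous functions (see [7]).

**Proposition 2.7.** *Let $f$ be continuous. Every $\bar x\in\operatorname{WMin}_kf$ is a local weak minimum on $\bar x+\operatorname{cone}(S_X\cap W)_\varepsilon$ for some $k$-dimensional subspace $W$ and some $\varepsilon>0$.*

*Moreover, $\operatorname{WMin}_kf$ is covered by countably many compact sets $A$, each having a constant $c$ and an orthogonal projection $\pi$ of rank $n-k$ such that, for $x,x'\in A$,*

$$|\varphi(x)-\varphi(x')|>\Lambda\|g(x)-g(x')\|\ \Longrightarrow\ \|x-x'\|\le c\|\pi(x-x')\|.\tag{2.2}$$

*Proof.* Fix a countable dense subset $\mathcal W$ of the Grassmannian of $k$-dimensional subspaces. Let $\mathcal G_j$ consist of the subspaces $W$ such that

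$$f(\bar x+u)-f(\bar x)\notin-\operatorname{int}K\quad\text{for all }u\in W,\ \|u\|\le1/j.$$

These sets are closed and cover the Grassmannian. By Baire's theorem, some $\mathcal G_j$ is a neighborhood of some $W\in\mathcal W$. Each $u\in(S_X\cap W)_\varepsilon$ lies in $RW$ for a rotation $R$ with $\|R-\mathrm{Id}\|\le\varepsilon$. For small $\varepsilon$, all these subspaces $RW$ belong to $\mathcal G_j$. This proves the first assertion.

Consequently, $\operatorname{WMin}_kf$ is covered by the closed sets

$$\{x\mid f(x+u)-f(x)\notin-\operatorname{int}K\ \text{ for all }u\in\operatorname{cone}(S_X\cap W)_{1/j},\ \|u\|\le1/j\},$$

where $W\in\mathcal W$ and $j\ge1$. Write each of them as a countable union of compact sets $A$ of diameter at most $1/j$, and let $\pi$ be the projection onto $W^\perp$. Under the premise of (2.2), relation (2.1) shows that $u=(x-x')/\|x-x'\|$ lies outside the symmetric set $(S_X\cap W)_{1/j}$. Therefore

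$$1/j<\operatorname{dist}(u,S_X\cap W)\le2\|\pi u\|,$$

and (2.2) holds with $c=2j$. □

## 3. Sharp estimates for the set of values

In this section,

$$1\le k<n,\qquad d:=n-\max\{k,m-1\}\ge1,\qquad\alpha\ge1 .$$

We use two known results. In the first, part (i) is due to Bates [2] and Moreira [12], and part (ii) follows from Rademacher's theorem and the area formula [8].

**Theorem 3.1.** (i) *Let $1\le s\le p$ and $\alpha>1$, and let $h:\mathbb R^p\to\mathbb R^s$ belong to $\operatorname{Lip}^\alpha$. Then $h(\{\operatorname{rank}Dh<s\})$ has zero Hausdorff measure of dimension $s-1+(p-s+1)/\alpha$.*

(ii) *A locally Lipschitz map $\mathbb R^p\to\mathbb R^p$ sends the set where its derivative does not exist or is singular onto a null set.*

The second result combines the Whitney extension theorem, for jets whose terms of positive order vanish, with the regularized distance [17, Chapter VI, Theorems 2 and 4]. The function $\rho$ below is a multiple of the $\alpha$-th power of that distance.

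**Theorem 3.2.** *Let $E\subset\mathbb R^p$ be nonempty and compact.*

(i) *If $h:E\to\mathbb R^s$ satisfies $\|h(x)-h(y)\|\le c\|x-y\|^\alpha$ on $E$, then it has an extension in $\operatorname{Lip}^\alpha(\mathbb R^p)$ with $\|h(x)-h(y)\|\le C\|x-y\|^\alpha$ for all $x\in\mathbb R^p$, $y\in E$.*

(ii) *There is $\rho\in\operatorname{Lip}^\alpha(\mathbb R^p)$ with $\rho=0$ on $E$ and $\rho\ge\operatorname{dist}(\cdot,E)^\alpha$.*

The next lemma is a form of Morse's decomposition [13], with parameters as in [12]. We include the argument to obtain the exact inequality we need.

**Lemma 3.3.** *Let $\alpha>1$ and $f=(g,\varphi)\in\operatorname{Lip}^\alpha$. The set $Z=\{x\mid\ker Dg(x)\subset\ker D\varphi(x)\}$ is covered by countably many compact sets, on each of which*

$$|\varphi(x)-\varphi(x')|\le c\big(\|g(x)-g(x')\|+\|x-x'\|^\alpha\big)\tag{3.1}$$

*with a constant $c$ depending on the set.*

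*Proof.* Fix $\theta\in(0,1]$ and an integer $s\ge0$. Denote the points of an open set $U\subset\mathbb R^s\times\mathbb R^p$ by $(z,y)$. A *chart* is a bi-Lipschitz embedding $\psi:Q\times Q'\to U$ of the form $\psi(z,t)=(z,\tilde\psi(z,t))$, where $Q\subset\mathbb R^s$ and $Q'\subset\mathbb R^{p'}$ are closed cubes and $0\le p'\le p$.

*Claim $(r,p)$.* Every $B\subset U$ is a countable union of sets $B'$, each lying in the image of a chart $\psi$ with the following property. For each scalar $h\in\operatorname{Lip}^{r+\theta}(U)$ vanishing on $B$, there is $C$ such that

$$|h(\psi(z,t'))|\le C\|t'-t\|^{r+\theta}\quad\text{whenever }\psi(z,t)\in B',\ t'\in Q'.$$

If $r=0$ or $p=0$, inclusions of cubes serve as charts. For $r,p\ge1$ we use induction on $r+p$. Let $B_0$ be the set of points of $B$ at which $D_yh=0$ for all such $h$. Claim $(r-1,p)$, applied to $B_0$, bounds the components of $D_yh$. Integration along the Lipschitz path $\lambda\mapsto\psi(z,t+\lambda(t'-t))$, on which $z$ is constant, gives the required bound on the pieces of $B_0$.

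Near a point of $B\setminus B_0$, the implicit function theorem places $B$ in a $\operatorname{Lip}^{r+\theta}$ graph that expresses one $y$-coordinate in terms of the other variables. Let $\Psi$ parametrize this graph. Apply Claim $(r,p-1)$ to $\Psi^{-1}(B)$ and compose the resulting charts with $\Psi$. Countably many such neighborhoods cover $B\setminus B_0$, so the claim follows.

Now write $\alpha=r+\theta$ with $r\ge1$, and let $Z_s=\{x\in Z\mid\operatorname{rank}Dg(x)=s\}$. Near a point of $Z_s$, choose $\operatorname{Lip}^\alpha$ coordinates $(z,y)$ in which $z$ consists of $s$ components of $g$. On $Z_s$ we have $D_yg=0$, and hence $D_y\varphi=0$. Claim $(r-1,n-s)$ and the same integration give

$$|\varphi(\psi(z,t'))-\varphi(\psi(z,t))|\le C\|t'-t\|^\alpha\qquad(\psi(z,t)\in B').$$

For points $x,x'$ of $B'$ with coordinates $\psi(z,t)$ and $\psi(z',t')$, pass through $\psi(z,t')$ to obtain

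$$|\varphi(x)-\varphi(x')|\le C\|t-t'\|^\alpha+C\|z-z'\|.$$

Since $\|t-t'\|\le C\|x-x'\|$ and $\|z-z'\|\le\|g(x)-g(x')\|$, inequality (3.1) holds on $B'$ and on its closure. □

**Theorem 3.4.** *If $\alpha\ge d$ and $f\in\operatorname{Lip}^\alpha$, then $f(\operatorname{WMin}_kf)$ is null and*

$$\dim_Hf(\operatorname{WMin}_kf)\le m-1+\frac d\alpha .$$

*Proof.* If $f$ is differentiable at $x\in\operatorname{WMin}_kf$, then $e\notin\operatorname{Im}Df(x)$. For $k\le m-1$ we have $d=n-m+1$, and Theorem 3.1 gives the result; note that $\alpha=1$ then forces $m=n$. So assume $k\ge m$, that is, $d=n-k$.

*Step 1: the dimension bound for $\alpha>1$.* We have $\operatorname{WMin}_kf\subset Z$. It therefore suffices to consider $f(A)$ for a compact set $A$ satisfying both (2.2) and (3.1), with a common constant $c$.

For $0<\eta<1$, cover $g(A)$ by $O(\eta^{1-m})$ sets of diameter at most $\eta$. For one such set $G$, take a maximal family $x_1,\dots,x_N\in A\cap g^{-1}(G)$ with

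$$|\varphi(x_i)-\varphi(x_j)|\ge(\Lambda+2c)\eta\qquad(i\ne j).$$

By (3.1), $\|x_i-x_j\|\ge\eta^{1/\alpha}$. By (2.2), the points $\pi x_i$ are then $c^{-1}\eta^{1/\alpha}$-separated in a bounded subset of a $d$-dimensional space. Thus $N=O(\eta^{-d/\alpha})$, uniformly in $G$. By maximality, $f(A)$ is covered by $O(\eta^{-(m-1+d/\alpha)})$ balls of radius $O(\eta)$. This proves the dimension bound, and also nullity when $\alpha>d$.

*Step 2: $\alpha=d\ge2$.* With $A$ as above, fix $\zeta$ and put $A_\zeta=A\cap g^{-1}(\zeta)$. Relations (2.2) and (3.1) give

$$|\varphi(x)-\varphi(x')|\le c^{d+1}\|\pi x-\pi x'\|^d\qquad(x,x'\in A_\zeta).$$

By Theorem 3.2 (i), $\varphi=h\circ\pi$ on $A_\zeta$, where $h\in\operatorname{Lip}^d(\mathbb R^d)$ and $\nabla h=0$ on $\pi(A_\zeta)$. Theorem 3.1 (i) shows that $\varphi(A_\zeta)$ is null in $\mathbb R$. By Fubini's theorem, the compact set $f(A)$ is null.

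*Step 3: $\alpha=d=1$.* Only nullity needs proof. Let $\Omega$ be the set of points $x$ for which there are $u\in\mathbb Q^n$ and an integer $j\ge1$ with

$$f(x+su)-f(x)+se\in-K\qquad(0\le s\le1/j).$$

This is an $F_\sigma$ set disjoint from $\operatorname{WMin}_kf$. Let $A$ be as in Proposition 2.7. The set $f(A\setminus\Omega)$ is analytic, hence measurable. It suffices to show that $\varphi(A_\zeta\setminus\Omega)$ is null for each $\zeta$.

Choose $S\subset A_\zeta\setminus\Omega$ containing exactly one point for each value of $\varphi$ on that set. By (2.2), $\pi|_S$ has a Lipschitz inverse on $T=\pi(S)\subset\mathbb R$. Extend it to a Lipschitz curve $\gamma:\mathbb R\to X$.

Outside a null set, each $t\in T$ is an accumulation point of $T$ at which $\gamma$ and $f\circ\gamma$ are differentiable. Since $g\circ\gamma=\zeta$ on $T$, we have $(f\circ\gamma)'(t)=\lambda e$ for some $\lambda$. As $f$ is locally Lipschitz,

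$$f(\gamma(t)+s\gamma'(t))-f(\gamma(t))=s\lambda e+o(s)\qquad(s\to0).$$

If $\lambda\ne0$, any rational $u$ close enough to $-2\gamma'(t)/\lambda$ shows that $\gamma(t)\in\Omega$, which is impossible. Thus $(\varphi\circ\gamma)'=0$ on $T$ outside a null set, and Theorem 3.1 (ii) shows that $\varphi(S)$ is null. □

We turn to the lower bounds.

**Proposition 3.5.** *Let $\beta\ge d$ and $\beta>\alpha$, and put $p=n-m+1$. There are a compact set $E\subset\mathbb R^p$, a subset $E_0\subset E$ and a $\operatorname{Lip}^\alpha$ map*

$$f(x,z)=(z-h(x),\varphi(x)),\qquad(x,z)\in\mathbb R^p\times\mathbb R^{m-1},$$

*such that*

$$E_0\times\mathbb R^{m-1}\subset\operatorname{AMin}_kf\setminus\operatorname{WMin}f,\qquad\dim_H\varphi(E_0)=d/\beta .$$

*If $\beta=d$, then $\varphi(E_0)=(0,1]$.*

*Proof. Step 1: the set.* Fix a prime $q>n$ and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. The Reed–Solomon code

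$$\mathcal R=\{(P(1),\dots,P(n))\mid P\in\mathbb F_q[t],\ \deg P<d\}$$

has $q^d$ words. Two distinct words agree in at most $d-1$ places, so they differ in at least

$$n-d+1=\max\{k+1,m\}\tag{3.2}$$

places. Fix a bijection $N:\mathcal R\to\{0,\dots,q^d-1\}$ with $N(0)=0$.

Choose $a>1$ with $a\alpha<\beta$. Then choose $a_1,\dots,a_n$, linearly independent over $\mathbb Q$, such that

$$1<a_i<a\quad(i\le p),\qquad a\alpha<a_i<\beta\quad(i>p).$$

For a sequence $\sigma=(\sigma_j)_{j\ge1}$ of words of $\mathcal R$, put

$$\gamma_i(\sigma)=\sum_{j\ge1}\sigma_{j,i}\,q^{-a_ij}\quad(1\le i\le n),\qquad\omega(\sigma)=\sum_{j\ge1}N(\sigma_j)\,q^{-\beta j}.$$

If $\sigma$ and $\tau$ first differ at the index $j$, then

$$|\gamma_i(\sigma)-\gamma_i(\tau)|\le Cq^{-a_ij}\quad\text{for all }i,\qquad|\omega(\sigma)-\omega(\tau)|\le Cq^{-\beta j},\tag{3.3}$$

and

$$|\gamma_i(\sigma)-\gamma_i(\tau)|\ge\Big(1-\frac{q-1}{q^{a_i}-1}\Big)q^{-a_ij}\quad\text{if }\sigma_{j,i}\ne\tau_{j,i}.\tag{3.4}$$

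The factor in parentheses is positive because $a_i>1$.

Write $\gamma=(\gamma^{\rm I},\gamma^{\rm II})\in\mathbb R^p\times\mathbb R^{m-1}$ and let $E$ be the range of $\gamma^{\rm I}$, a compact set. By (3.2), inequality (3.4) applies to at least one $i\le p$. Hence

$$\|\gamma^{\rm I}(\sigma)-\gamma^{\rm I}(\tau)\|\ge cq^{-aj}.\tag{3.5}$$

*Step 2: the map.* Define $h(\gamma^{\rm I}(\sigma))=\gamma^{\rm II}(\sigma)$ and $w(\gamma^{\rm I}(\sigma))=\omega(\sigma)$. By (3.3), (3.5) and the choice of exponents, both functions satisfy the hypothesis of Theorem 3.2 (i). Extend them so that

$$\|h(x)-h(y)\|+|w(x)-w(y)|\le C_0\|x-y\|^\alpha\qquad(x\in\mathbb R^p,\ y\in E).\tag{3.6}$$

With $\rho$ from Theorem 3.2 (ii), set $\varphi=w+(C_0+1)\rho$.

*Step 3: minimality on semialgebraic sets.* Fix $\bar x=\gamma^{\rm I}(\sigma)$ and $\bar z\in\mathbb R^{m-1}$. Suppose that

$$\xi=(x-\bar x,z-\bar z)\ne0,\qquad f(x,z)-f(\bar x,\bar z)\in-K.$$

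By (2.1),

$$\|z-\bar z-h(x)+h(\bar x)\|+(C_0+1)\rho(x)\le w(\bar x)-w(x).$$

Let $y=\gamma^{\rm I}(\tau)$ be a point of $E$ nearest to $x$. Using (3.6) and $\rho(x)\ge\|x-y\|^\alpha$, we obtain

$$\|z-\bar z-\gamma^{\rm II}(\tau)+\gamma^{\rm II}(\sigma)\|+\|x-y\|^\alpha\le\omega(\sigma)-\omega(\tau).\tag{3.7}$$

If $\tau=\sigma$, this forces $\xi=0$. So $\tau$ and $\sigma$ first differ at some index $j$. Since $\|y-\bar x\|\le2\|\xi\|$, relation (3.5) shows that $j\to\infty$ as $\xi\to0$. By (3.3) and (3.7),

$$|\xi_i-(\gamma_i(\tau)-\gamma_i(\sigma))|\le\begin{cases}Cq^{-\beta j/\alpha},&i\le p,\\ Cq^{-\beta j},&i>p.\end{cases}$$

In both cases the bound is $o(q^{-a_ij})$. By (3.2)–(3.4), for small $\xi$ at least $k+1$ indices $i$ satisfy

$$cq^{-a_ij}\le|\xi_i|\le Cq^{-a_ij}.$$

Any sequence of such vectors $\xi\to0$ has a subsequence on which these indices are fixed. Lemma 2.6 gives $(\bar x,\bar z)\in\operatorname{AMin}_kf$.

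*Step 4: nonminimality and values.* Let $E_0$ correspond to the sequences $\sigma$ with infinitely many nonzero words. For such a $\sigma$, let $\tau$ be obtained by replacing all words after the $j$-th by $0$. The points

$$\big(\gamma^{\rm I}(\tau),\ \bar z+\gamma^{\rm II}(\tau)-\gamma^{\rm II}(\sigma)\big)$$

tend to $(\bar x,\bar z)$ as $j\to\infty$. Their values are $f(\bar x,\bar z)-(\omega(\sigma)-\omega(\tau))e$, with $\omega(\sigma)>\omega(\tau)$. Thus $(\bar x,\bar z)\notin\operatorname{WMin}f$.

If $\beta=d$, the set $\varphi(E_0)$ consists of all nonterminating expansions in base $q^d$, so it equals $(0,1]$. If $\beta>d$, the set $\varphi(E)$ is self-similar with $q^d$ disjoint pieces of ratio $q^{-\beta}$, so it has dimension $d/\beta$. Since $E\setminus E_0$ is countable, the same is true of $\varphi(E_0)$. □

**Theorem 3.6.** (i) *If $1\le\alpha<d$, there is $f\in\operatorname{Lip}^\alpha$ such that*

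$$f(\operatorname{AMin}_kf\setminus\operatorname{WMin}f)=Y.$$

(ii) *If $\alpha\ge d$, there is $f\in\operatorname{Lip}^\alpha$ such that*

$$\dim_Hf(\operatorname{AMin}_kf\setminus\operatorname{WMin}f)=m-1+\frac d\alpha.$$

*Proof.* Countably many pairs $(h,\varphi)$ from Proposition 3.5 can be combined into one. Multiply each pair by a smooth compactly supported function equal to $1$ near its set $E$. Translate the pairs in $x$ so that their supports are disjoint and locally finite, and add them. The resulting map $(z-h(x),\varphi(x))$ belongs to $\operatorname{Lip}^\alpha$. Since minimality is local, it takes all the values in each $\mathbb R^{m-1}\times\varphi(E_0)$ on $\operatorname{AMin}_kf\setminus\operatorname{WMin}f$.

For (i), take $\beta=d$ and combine the pairs $(h,\varphi+i)$, $i\in\mathbb Z$. For (ii), combine the pairs corresponding to $\beta=\alpha+1/i$, $i\ge1$. The dimension is then at least $m-1+d/\alpha$, and Theorem 3.4 gives equality. □

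The case $k=1$ describes the first repair of (1.1).

**Corollary 3.7.** *Let $\alpha\ge1$, $A=X$ and $L=S_X$. The points at which (1.1) fails have a null set of values for every $f\in\operatorname{Lip}^\alpha$ if and only if $\alpha\ge n-\max\{1,m-1\}$.*

**Remark 3.8.** Theorem 3.4 does not extend to the arbitrary constraints or normed spaces allowed in [5]. If $A=S_X$, every feasible point is minimal along every line, whatever the objective. In infinite dimensions, a variant of Kupka's example [11] applies. On $\ell^2$, let

$$f(x)=\sum_{j\ge1}\big(9x_j^4-20a_jx_j^3+12a_j^2x_j^2\big),\qquad a_j=2^{-j/4}.$$

At each point with $x_j\in\{0,a_j\}$ for all $j$, the gradient vanishes and the Hessian is positive on nonzero vectors. These points are therefore strict local minima on every finite-dimensional affine subspace containing them. Those with infinitely many nonzero coordinates are not local minima, and their values fill $(0,1]$.

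## 4. Minimality along directions under linear perturbations

In this section $m=1$, except in the last remark, and $f_v=f-\langle v,\cdot\rangle$ for $v\in X$. The positive statement uses the standard argument for generic second-order conditions (compare [16]).

**Proposition 4.1.** *If $f\in\operatorname{Lip}^2$, then $\operatorname{Min}_1f_v=\operatorname{Min}f_v$ for almost every $v$.*

*Proof.* Apply Theorem 3.1 (ii) to $\nabla f$. For almost every $v$, the function $f$ is twice differentiable, with invertible Hessian, at every solution of $\nabla f(x)=v$. A point of $\operatorname{Min}_1f_v$ is such a solution, and its Hessian is positive semidefinite. The Hessian is then positive definite, so the point is a local minimum. □

No smaller Hölder exponent suffices, even if minimality is tested on all semialgebraic hypersurfaces.

**Theorem 4.2.** *Let $n\ge2$ and $1\le\alpha<2$. There is a scalar function $f\in\operatorname{Lip}^\alpha(\mathbb R^n)$ such that*

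$$\operatorname{AMin}_{n-1}f_v\setminus\operatorname{Min}f_v\ne\emptyset\quad\text{for almost every }v\in\mathbb R^n.$$

*Proof.* We may assume $\alpha>1$.

*Step 1: the function.* Choose $\theta_i\in(\alpha-1,1)$, $1\le i\le n$, so that the numbers $b_i=1/(1+\theta_i)$ are linearly independent over $\mathbb Q$. Put $\lambda_i=2^{-1/\theta_i}<1/2$.

For each $i$, build a periodic Cantor set $Z_i$ as follows. The intervals of level $0$ are the unit intervals with integer endpoints. Each interval of level $\ell$ has length $\lambda_i^\ell$ and splits into two intervals of level $\ell+1$ at its ends and an open central gap. The set $Z_i$ is the complement of all the gaps.

Let $\phi_i$ be the associated Cantor function. It is continuous and nondecreasing, vanishes at $0$, is constant on each gap, and increases by $2^{-\ell}$ on each interval of level $\ell$. Then

$$\phi_i(Z_i)=\mathbb R,\qquad|\phi_i(t+s)-\phi_i(t)|\le C|s|^{\theta_i}\quad(|s|\le1).$$

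For $j\ge1$, let $\ell_i(j)=\lfloor j\theta_ib_i\rfloor$. The intervals of this level, and their central gaps, have length comparable to $2^{-jb_i}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1/4,1/4]$ with $\chi(0)=1$, and put

$$\psi_j(x)=\prod_{i=1}^n\ \sum_G\chi\Big(\frac{x_i-t_G}{|G|}\Big).$$

In the $i$-th factor, $G$ runs over the central gaps of the intervals of level $\ell_i(j)$ for $Z_i$, and $t_G$ is the midpoint of $G$. Thus

$$\psi_j(x)\ne0\ \Longrightarrow\ \operatorname{dist}(x_i,Z_i)\ge c\,2^{-jb_i}\ \text{ for all }i.\tag{4.1}$$

Define

$$f(x)=\sum_{i=1}^n\int_0^{x_i}\phi_i(t)\,dt-\sum_{j\ge1}j\,2^{-j}\psi_j(x).$$

With $b=\max_ib_i$, the derivatives of $\psi_j$ of order $s\le2$ are $O(2^{jbs})$. Hence its $C^{1,\alpha-1}$ norm is $O(2^{jb\alpha})$. Since $b\alpha<1$, the series converges in that norm, and $f\in\operatorname{Lip}^\alpha$.

*Step 2: the point.* By the Borel–Cantelli lemma, almost every $v$ satisfies

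$$\operatorname{dist}(v_i,2^{-\ell}\mathbb Z)\ge\ell^{-2}2^{-\ell}\quad\text{for all }i\text{ and all large }\ell.\tag{4.2}$$

Fix such a $v$, choose $\bar x_i\in Z_i$ with $\phi_i(\bar x_i)=v_i$, and put

$$B_i(s)=\int_0^s(\phi_i(\bar x_i+t)-v_i)\,dt\ge0 .$$

All the functions $\psi_j$ vanish at $\bar x$, so

$$f_v(\bar x+\xi)-f_v(\bar x)=\sum_iB_i(\xi_i)-\sum_jj\,2^{-j}\psi_j(\bar x+\xi).\tag{4.3}$$

We claim that, as $s\to0$ with $s\ne0$,

$$|s|^{1/b_i+o(1)}\le B_i(s)\le C|s|^{1/b_i}.\tag{4.4}$$

The upper bound follows from the Hölder estimate for $\phi_i$. For the lower bound, let $\ell$ be the least integer with $\lambda_i^\ell\le|s|/2$. If $t$ is between $s/2$ and $s$, then $\bar x_i+t$ lies at or beyond an endpoint of the interval of level $\ell$ containing $\bar x_i$. The value of $\phi_i$ at that endpoint belongs to $2^{-\ell}\mathbb Z$. Monotonicity and (4.2) give

$$B_i(s)\ge\tfrac12|s|\,\ell^{-2}2^{-\ell}.$$

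Since $2^{-\ell}$ is comparable to $|s|^{\theta_i}$, this proves (4.4).

*Step 3: $\bar x$ is not a local minimum.* Given $j$, let $\bar x_i+\xi_i$ be the midpoint of the interval of level $\ell_i(j)$ containing $\bar x_i$. Then $|\xi_i|\le C2^{-jb_i}$ and $\psi_j(\bar x+\xi)=1$. By (4.4), the difference (4.3) is at most $(C-j)2^{-j}$, which is negative for large $j$.

*Step 4: $\bar x\in\operatorname{AMin}_{n-1}f_v$.* Consider a sequence of nonzero vectors $\xi\to0$ for which (4.3) is nonpositive. The first sum in (4.3) is positive, so there is a least $j$ with $\psi_j(\bar x+\xi)\ne0$. By (4.1), $|\xi_i|\ge c\,2^{-jb_i}$ for all $i$. In particular, $j\to\infty$. On the other hand,

$$B_i(\xi_i)\le\sum_{j'\ge j}j'2^{-j'}\le4j\,2^{-j}.$$

Together with (4.4), these bounds give $|\xi_i|=2^{-(b_i+o(1))j}$ for all $n$ indices. Lemma 2.6, with $k=n-1$, completes the proof. □

**Remark 4.3.** Proposition 4.1 fails for two objectives, even quadratic ones. Let $K=\mathbb R^2_+$ and $f(x)=(x_2-2x_1^2,\ x_1^2-x_2)$. After any sufficiently small linear perturbation and a positive rescaling of the components, the map has the form

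$$(x_2-P_1(x_1),\ P_2(x_1)-x_2),$$

with quadratics satisfying $P_1''>P_2''>0$. Choose $\bar x$ with $P_1'(\bar x_1)=P_2'(\bar x_1)$. The points at least as good as $\bar x$ fill the region between two strictly convex parabolas tangent at $\bar x$. Each line through $\bar x$ meets this region locally only at $\bar x$, while the interior of the region accumulates at $\bar x$. Hence $\bar x$ is minimal along every line and is not a local weak minimum.

## 5. Concluding remarks

In the finite-dimensional unconstrained setting considered here, the values of true local minima have dimension at most $m-1$. Testing only on $k$-dimensional subspaces, or on semialgebraic sets of that dimension, raises the largest possible dimension over $\operatorname{Lip}^\alpha$ to exactly $m-1+\min\{1,d/\alpha\}$. The excess disappears for $C^\infty$ objectives, but for no finite $\alpha$. For $k\le m-1$, such tests give no better bound than criticality alone. From $k=m$ on, each additional dimension lowers the smoothness threshold by one. For scalar objectives under linear perturbations, the threshold is a locally Lipschitz gradient, whatever $n\ge2$ and $k<n$ may be. We have not determined the corresponding thresholds for (1.1) when $\operatorname{cone}L$ is nonconvex.
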